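# Graded Kernel Score Functions for Causal Discovery

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning a causal graph from observational data requires assumptions, and each consistency theorem for a nonparametric score brings its own. Huang et al. (2018) score a graph by regression in a reproducing kernel Hilbert space (RKHS), and they obtain consistency of greedy equivalence search (GES) under regularity conditions on the regressions. We modify such scores so that larger parent sets are regularized much more heavily than smaller ones. Consider any σ-compact model of faithful distributions with finite Kullback–Leibler divergence from a reference measure. We prove that if any method learns the Markov equivalence class consistently on this model, then GES with our score does so almost surely. The model enters the score only through the regularization parameters. We also give one explicit choice of these parameters that works for Hölder causal mechanisms with arbitrary noise, under a mild tail condition. This result needs no densities and no regularity against the causal direction. A second choice gives polynomial sample size bounds.

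## 1 INTRODUCTION

When experiments are not available, causal structure has to be inferred from the conditional independence relations in observational data. Constraint-based methods test these relations directly. Score-based methods assign a number to each graph and search for a good one, for example with GES [7]. The classical scores presuppose linear-Gaussian or discrete models.

Huang et al. [12] removed the parametric form by scoring a regression between RKHSs. Their main result (Propositions 1 and 2 of [12]) is that GES with a cross-validated or a marginal likelihood score finds the true Markov equivalence class asymptotically, although neither score is score equivalent. The cross-validation analysis rests on the rates of [5], which place each regression function inside the RKHS, and it also assumes bounded likelihoods and a limit relation between two benchmark scores. The marginal likelihood analysis assumes that the remainder of a Laplace expansion vanishes.

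Later work obtained consistency in other ways. Shen et al. [17] drive GES with any consistent estimate of conditional dependence, using a threshold that depends on the unknown distribution. Aragam [2] replaces the score by a Bayesian test and assumes positive Lipschitz or Hölder conditional densities. Boeken et al. obtain consistent tests from equicontinuity of conditional densities [3] or of conditional distributions [4]. Some assumption is unavoidable: conditional independence cannot be tested with uniform level [16], nor even with pointwise consistency [19]. Topological criteria describe when a consistent test exists [4, 8], but their tests are built from the hypotheses as sets of measures. They do not say how much of the attainable range a regression score can reach.

We show that a suitably regularized regression score reaches all of it, in the setting stated in the abstract. The paper makes two contributions:

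- We introduce *graded* scores and give a necessary and sufficient condition for their local consistency on a model. The condition is also necessary for the success of every other method (Proposition 1). The sufficient conditions of earlier work are thereby replaced by one that cannot be weakened.
- We give explicit regularization parameters under which GES is consistent when only the causal mechanisms are regular. The noise may be discrete, continuous or singular. We also obtain polynomial sample sizes, both for these models and wherever Lipschitz tests achieve them (Proposition 2).

Our scores use the squared RKHS loss in place of the Gaussian likelihood of [12], and we make no claim about the original scores. As in [12], the number of variables is fixed, and there is no feedback or hidden common cause.

## 2 BACKGROUND AND MOTIVATION

A regression score decides whether $X\perp\!\!\!\perp Y\mid Z$ by asking whether $Y$ improves the prediction of $X$ from $Z$. A regularized regression sees its inputs only at a finite resolution. Two cases show what this implies.

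In *Case* 1, $X$ depends on remote digits of $Z$, and $Y$ is a function of $Z$ that moves those digits to more significant positions. Then $X\perp\!\!\!\perp Y\mid Z$. At any fixed resolution, however, $Y$ reveals digits that $Z$ does not, so the score favors a spurious edge. Section 6 shows that no vanishing penalty repairs this.

In *Case* 2, $Z$ is uniform on $[0,1]$, and $X=Y$ is its $t$th binary digit, in the spirit of [16]. Again $X\perp\!\!\!\perp Y\mid Z$. As $t\to\infty$, these distributions converge weakly to one in which $X=Y$ is a fair bit independent of $Z$. Conditional independence is lost in the limit.

Case 1 suggests examining the smaller set of predictors at a much finer resolution than the larger one. Case 2 shows that no resolution is fine enough for all distributions at once. We will see that, on a compact set of distributions, such a loss of independence in the limit is the only obstacle.

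## 3 CHARACTERIZATION OF CONDITIONAL INDEPENDENCE AT TWO RESOLUTIONS

We begin with notation. Let $X=(X_1,\dots,X_m)$, with $X_v\in\mathbb R^{d_v}$ and $d=\sum_v d_v$. Discrete values are coded as points. We observe i.i.d. copies of $X\sim P$. Euclidean spaces carry the maximum norm, and sets of distributions carry the weak topology. A set is *σ-compact* if it is a countable union of compact sets.

A *statement* is a triple $\xi=(i,j\mid C)$ with $i\ne j$ and $i,j\notin C$. We write $Cj$ for $C\cup\{j\}$, and $\mathcal I_\xi$ for the set of distributions with $X_i\perp\!\!\!\perp X_j\mid X_C$. A distribution is *faithful* if its conditional independences are exactly the d-separations of some DAG. The Markov equivalence class of that DAG is its *true class*.

For a set $A$ of variables, $k_A$ is the product over the coordinates of $X_A$ of either the Gaussian kernel $e^{-(x-x')^2}$ or the Laplace kernel $e^{-|x-x'|}$, with $k_\emptyset=1$. Results hold for both kernels unless we say otherwise. The RKHS is $\mathcal H_A$, and the feature map $\phi_A$ has unit norm. Both kernels are characteristic, and $\mathcal H_A$ is dense in $L^2$ of every Borel probability measure [18].

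**Regularized regression in RKHS.** Let $i\notin A$. For a Hilbert–Schmidt operator $W:\mathcal H_A\to\mathcal H_i$, with Hilbert–Schmidt norm $\|W\|$, and for $\lambda\in(0,1]$, put
$$L^P(W)=E\|\phi_i(X)-W\phi_A(X)\|^2,\qquad R^P_\lambda(i|A)=\min_W\big\{L^P(W)+\lambda\|W\|^2\big\}.$$
Also put $R_0^P(i|A)=E\|\phi_i(X)-E[\phi_i(X)\mid X_A]\|^2$. We omit $P$ when it is clear. The following facts are standard; see [10, 13] for part (b).

**Lemma 1.**

(a) *$R_\lambda(i|A)$ decreases to $R_0(i|A)$ as $\lambda\downarrow0$.*

(b) *$R_0(i|C)\ge R_0(i|Cj)$, with equality if and only if $P\in\mathcal I_\xi$.*

(c) *For $\lambda>0$, the map $P\mapsto R^P_\lambda(i|A)$ is continuous.*

The quantity $R_0$ characterizes conditional independence, but Case 2 shows that it is not continuous in $P$. We therefore compare regularized risks at two different levels.

**Definition 1 (Interlacing).** *A set $\mathcal N$ of distributions is* interlaced *for $\xi$ if for every $\varepsilon\in(0,1]$ there is $\mu\in(0,1]$ such that*
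$$R^P_\mu(i|C)\le R^P_\varepsilon(i|Cj)+\varepsilon\qquad\text{for all }P\in\mathcal N.\tag{1}$$
*It is* polynomially interlaced*, with exponent $a\ge1$, if $\mu=\varepsilon^a$ works for all sufficiently small $\varepsilon$.*

Inequality (1) remains true when $\mu$ is decreased.

**Lemma 2.** *A compact set of distributions is interlaced for $\xi$ if and only if it is contained in $\mathcal I_\xi$.*

Lemma 2 does not require either risk to approach its limit uniformly. We will therefore be able to compare two regressions without a convergence rate for either. Both lemmas are proved in Appendix A1.

To measure the strength of a dependence, we say that $P$ has *margin* $\delta\in(0,1]$ for $\xi$ if
$$R_0(i|C)-R_\delta(i|Cj)\ge\delta.$$
By Lemma 1, every $P\notin\mathcal I_\xi$ has a positive margin. For example, if $E[\phi_i(X)\mid X_{Cj}]=W\phi_{Cj}(X)$, one may take $\delta=(R_0(i|C)-R_0(i|Cj))/(1+\|W\|^2)$.

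## 4 GRADED SCORE FUNCTIONS FOR CAUSAL DISCOVERY

In a decomposable score, the term for a parent set cannot depend on the set with which it is being compared. We obtain the two levels in (1) by letting the regularization depend on the size of the parent set. Widely separated scales are used in a similar spirit in the strong regularity lemma [1].

### 4.1 Graded Scores

A *schedule* is an array $\lambda_{n,s}\in(0,1]$, $0\le s\le m-1$, such that for each $s$ we have $\lambda_{n,s}\to0$, and $\lambda_{n,s}\ge n^{-1/8}$ for large $n$. For a candidate parent set $A$ of $X_i$, let $\lambda=\lambda_{n,|A|}$, and let $K_i,K_A$ be the uncentered kernel matrices of the $n$ observations. We consider two estimates of the regression loss.

*4.1.1 Cross-Validated Loss.* Fix $J\ge2$ and split the sample into $J$ folds whose sizes differ by at most one. For fold $q$, let the index $0$ refer to its $n_0$ points and the index $1$ to the other $n_1$ points. The average held-out loss of kernel ridge regression is
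$$\hat L(i|A)=\frac1J\sum_{q=1}^J\Big[1-\frac2{n_0}\operatorname{tr}(K_i^{01}B_q)+\frac1{n_0}\operatorname{tr}(B_q^{\mathrm T}K_i^{11}B_q)\Big],\qquad B_q=(K_A^{11}+n_1\lambda I)^{-1}K_A^{10}.$$

*4.1.2 Regularized Training Loss.* One may instead evaluate $R_\lambda$ at the empirical distribution, which gives
$$\hat L(i|A)=\lambda\operatorname{tr}\{K_i(K_A+n\lambda I)^{-1}\}.$$
Up to centering, this is the trace criterion of [6, 10].

With either estimate, the *graded score* of a DAG $\mathcal G$ is
$$S(\mathcal G)=\sum_{i=1}^mS(i,PA_i^{\mathcal G}),\qquad S(i,A)=-\hat L(i|A)-\lambda_{n,|A|}.\tag{2}$$
All results below hold for both versions. The local score change for $\xi=(i,j\mid C)$ is
$$g_n(\xi)=S(i,Cj)-S(i,C).$$
Put $p_n=(2J+1)\,m2^m\exp(-n^{1/3}/(4J))$, and note that $\sum_np_n<\infty$.

**Lemma 3.** *Let $n$ exceed a threshold that depends only on the schedule and on $J$. For every $P$, with probability at least $1-p_n$, the following hold for all statements $\xi$, where $\lambda'=\lambda_{n,|C|}$ and $\lambda=\lambda_{n,|C|+1}$.*

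(a) *If $P$ has a margin $\delta\ge2\lambda$ for $\xi$, then $g_n(\xi)>0$.*

(b) *If $\lambda'\le\lambda/2$ and $R_{\lambda'}(i|C)\le R_{\lambda^3}(i|Cj)+\lambda^3$, then $g_n(\xi)<0$.*

The proof is in Appendix A2. By part (a) and the Borel–Cantelli lemma, every graded score eventually detects every conditional dependence of every distribution.

### 4.2 Local Consistency

We use an almost sure form of the property introduced in [7].

**Definition 2 (Strong Local Consistency).** *A score is* strongly locally consistent *at $P$ if, almost surely, for all large $n$ and all $\xi$, we have $g_n(\xi)>0$ when $P\notin\mathcal I_\xi$ and $g_n(\xi)<0$ when $P\in\mathcal I_\xi$.*

**Definition 3 (Compact Cover).** *A set $\mathcal P$ of distributions is* compactly covered *if, for each $\xi$, the set $\mathcal P\cap\mathcal I_\xi$ is contained in a countable union of compact subsets of $\mathcal I_\xi$.*

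This property is preserved by countable unions. It holds for every set that is relatively compact in total variation, because total variation limits preserve conditional independence [14]. Bounded equicontinuous families of densities on a cube are an example. The definition itself does not involve densities.

**Lemma 4.** *If $\mathcal P$ is compactly covered, then there is a schedule, with rational entries, for which the graded score is strongly locally consistent at every $P\in\mathcal P$.*

Conversely, any successful test produces a compact cover. A *test* is a Borel function $\psi_n$ of $n$ observations with values in $[0,1]$, and $P^n\psi_n$ denotes its probability of rejection. The next lemma adapts the necessity arguments of Dembo and Peres [8] and of Boeken et al. [4].

**Lemma 5.** *Let $\mathcal D$ be σ-compact, and let the tests $\psi_n$ satisfy $Q^n\psi_n\to1$ for all $Q\in\mathcal D\setminus\mathcal I_\xi$. Assume one of the following:*

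(i) *for some probability measure $\nu$, every $P\in\mathcal D$ has $\mathrm{KL}(P\|\nu)<\infty$;*

(ii) *every $\psi_n$ is lower semicontinuous.*

*Then $\{P\in\mathcal D:\limsup_nP^n\psi_n<1\}$ is a countable union of compact subsets of $\mathcal I_\xi$.*

Under (i), one may take for $\mathcal D$ the whole set $\mathcal D_\nu=\{P:\mathrm{KL}(P\|\nu)<\infty\}$, since the sublevel sets of $\mathrm{KL}(\cdot\|\nu)$ are compact [9, Lemma 1.4.3]. The measure $\nu$ may have atoms, so mixed data are included. Condition (ii) covers tests with open rejection regions, and there $\mathcal D$ may be the set of all distributions on a cube. Lemmas 4 and 5 are proved in Appendix A3.

### 4.3 Polynomial Interlacing

The schedule in Lemma 4 comes from a compactness argument. To obtain explicit schedules, we need to know how $\mu$ depends on $\varepsilon$ in (1).

**Definition 4 (Stable Mechanisms).** *Let $X_v=f_v(X_{PA_v},E_v)$ be a functional causal model over a DAG, with independent noise terms and measurable functions defined for all real parent vectors. Let $\alpha,t_*\in(0,1]$. The model is* $(\alpha,t_*)$-stable *if the following hold for all $0<t\le t_*$.*

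S1. $\Pr(\|X\|>1/t)\le t^\alpha$.

S2. *For each $v$ there is a Borel set of parent values, of probability at least $1-t^\alpha$, such that for all $z$ in this set and all $z'$ with $\|z'-z\|\le t$,*
$$\Pr\big(\|f_v(z',E_v)-f_v(z,E_v)\|>t^\alpha\big)\le t^\alpha.$$

For suitable $\alpha$ and $t_*$, S2 holds whenever $f_v$ is Hölder in the parents uniformly in the noise, whatever the noise distribution. It also holds for any mechanism whose parents take finitely many values, since $f_v$ can be taken constant in $z$ near each of them. The exceptional sets allow for jumps, as when a discrete variable is obtained by thresholding.

The models of [2], with positive Lipschitz conditional densities on a cube, are stable because their conditional quantile functions are Lipschitz in the parents. Definition 4 places no condition on the distribution of a cause given its effects.

**Lemma 6.** *Each of the following sets $\mathcal N$ is polynomially interlaced for $\xi$.*

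(a) *Any $\mathcal N\subseteq\mathcal I_\xi$ on which $R_\mu(i|C)-R_0(i|C)\le c\mu^\beta$ for all $\mu\in(0,1]$, with fixed $c,\beta>0$.*

(b) *For the Laplace kernel: the distributions of all $(\alpha,t_*)$-stable models whose DAG entails $\xi$.*

(c) *For the Laplace kernel: any $\mathcal N$ whose members satisfy S1 with fixed $\alpha,t_*$, and which is* polynomially testable *in the following sense. For some $b>0$ and all small $\delta$, there is a test on at most $\delta^{-b}$ observations, $\delta^{-b}$-Lipschitz in each observation, that rejects with probability at most $1/3$ on $\mathcal N$ and at least $2/3$ at every distribution with margin $\delta$ for $\xi$.*

Part (a) with $\beta=1$ covers regression functions that lie in the RKHS, as in [5, 12]. The proof is in Appendix A4.

## 5 CAUSAL SEARCH PROCEDURE

The graded score need not be score equivalent. Following [12, 17], we let the search use only local score changes.

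An *insertion* takes a DAG $\mathcal G$ in the current equivalence class and adds an edge $X_j\to X_i$ without creating a cycle. It is allowed if $g_n(i,j\mid PA_i^{\mathcal G})>0$. A *deletion* is the reverse move, and it is allowed if the same quantity is negative.

GES starts from the empty graph, makes allowed insertions until none remains, and then does the same with deletions. *Backward search* runs only the second phase, starting from a complete graph. Both choose an allowed move with the largest $|g_n|$, breaking ties by a fixed rule. Both terminate, because the number of edges is monotone in each phase.

A *learner* is any sequence of Borel, possibly randomized, maps from samples to equivalence classes. It is *consistent* at a faithful $P$ if it returns the true class with probability tending to one. It is *strongly consistent* if, almost surely, it returns the true class for all large $n$.

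A learner is *sound* on $\mathcal D$ if, for each $P\in\mathcal D$, the probability that $P$ is Markov to its output tends to one. A sound learner may keep superfluous edges, but in the limit it asserts no false independence.

Our main result is the following.

**Proposition 1.** *Let $\mathcal D\subseteq\mathcal D_\nu$ be σ-compact, and let $\mathcal P\subseteq\mathcal D$ consist of faithful distributions. The following are equivalent.*

(a) *Some learner is sound on $\mathcal D$ and satisfies $\liminf_n\Pr(\text{it returns the true class})>0$ at every $P\in\mathcal P$.*

(b) *$\mathcal P$ is compactly covered.*

(c) *For some schedule, the graded score is strongly locally consistent at every $P\in\mathcal P$.*

(d) *For some schedule, both GES and backward search with the graded score are strongly consistent at every $P\in\mathcal P$.*

*The implications (b)⇒(c)⇒(d) hold for arbitrary sets of faithful distributions.*

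*In particular, if a σ-compact model $\mathcal P\subseteq\mathcal D_\nu$ of faithful distributions admits any consistent learner, then GES with a graded score is strongly consistent on $\mathcal P$.*

One can also start from a learner. Take any learner that is sound on $\mathcal D_\nu$, and let $\mathcal P$ be the set of faithful members of $\mathcal D_\nu$ at which it is consistent. Then GES with a graded score is strongly consistent on all of $\mathcal P$. Since (b) is preserved by countable unions, one schedule matches any countable list of such learners simultaneously, for instance all those given by computer programs. That schedule is not explicit. The schedules in the next result are.

**Proposition 2.**

(a) *Let*
$$\lambda_{n,s}=\exp\big(-(\log n)^{1/(s+2)}\big).$$
*GES with the graded score is strongly consistent at every faithful $P$ such that $\{P\}$ is polynomially interlaced for each statement true at $P$. With the Laplace kernel, this includes every stable model that is faithful to its DAG, whatever $\alpha$ and $t_*$ are.*

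(b) *Let $\mathcal P$ consist of faithful distributions, and let each $\mathcal P\cap\mathcal I_\xi$ be polynomially interlaced for $\xi$ with exponent $a$. Let $\lambda_{n,s}=n^{-1/(8(3a)^s)}$. There is $n_*$, depending only on $\mathcal P$, $a$ and $J$, with the following property. If $P\in\mathcal P$ has margin $\delta$ for every statement false at $P$, and*
$$n\ge\max\big\{n_*,\ (2/\delta)^{8(3a)^{m-1}}\big\},$$
*then GES returns the true class with probability at least $1-p_n$.*

By Lemma 6, part (b) applies to the faithful $(\alpha,t_*)$-stable models. It also applies to every model that satisfies S1 and whose independences are polynomially testable. Both propositions are proved in Appendix A5.

## 6 LIMITS OF THE RESULTS

We now check that the grading is needed, and that the hypotheses of Lemma 5 cannot simply be removed. Let $m=3$ and $\xi=(1,2\mid\{3\})$.

**Proposition 3.**

(a) *Use the Laplace kernel and a schedule $\lambda_{n,s}=\lambda_n$ that does not depend on $s$. Replace the last term in (2) by arbitrary deterministic penalties $\pi_n(i,A)\to0$. Then some stable model, faithful to its DAG, satisfies $\xi$ and has $\limsup_n\Pr(g_n(\xi)>0)=1$.*

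(b) *For every schedule, some $P\in\mathcal I_\xi$ with a density at most $1$ on $(-1,1)^3$ has $\limsup_n\Pr(g_n(\xi)>0)=1$.*

(c) *Let $\mathcal D$ be the set of all distributions on $[-1,1]^4$, with $d_3=2$. There are Borel tests $\psi_n$, with $Q^n\psi_n\to1$ on $\mathcal D\setminus\mathcal I_\xi$, such that for every schedule some $P\in\mathcal D\cap\mathcal I_\xi$ has $P^n\psi_n\to0$ and $\limsup_n\Pr(g_n(\xi)>0)=1$.*

Part (a) shows that a slowly vanishing penalty cannot replace the grading. On the model consisting of all the conditionally independent densities in part (b), the test that never rejects is correct, yet no schedule works. So σ-compactness is needed in Lemma 5. Part (c) shows that conditions (i) and (ii) cannot both be dropped. The proof is in Appendix A6.

## 7 CONCLUSION

We introduced kernel regression scores whose regularization grows with the size of the parent set. On σ-compact faithful models of finite divergence, they make GES consistent whenever any method is. An explicit schedule covers stable mechanisms with arbitrary noise.

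The results are theoretical. We have not optimized the constants, and the exponent in Proposition 2(b) is very large. Finding the best exponents, and choosing the schedule well at moderate sample sizes, are left for future work.

## APPENDIX

### A1: PROOFS OF LEMMA 1 AND LEMMA 2

For fixed $i$ and $A$, put $\Sigma^P=E[\phi_i\otimes\phi_A]$ and $\Gamma^P=E[\phi_A\otimes\phi_A]$. Let
$$\Delta(P,Q)=\max\{\|\Sigma^P-\Sigma^Q\|,\ \|\Gamma^P-\Gamma^Q\|\}.$$
We have $L^P(W)=1-2\langle W,\Sigma^P\rangle+\langle W^*W,\Gamma^P\rangle$. Since $W=0$ has objective value $1$, the minimizer in $R_\lambda$ satisfies $\|W\|^2\le1/\lambda$. For all $W$ in this ball,
$$|L^P(W)-L^Q(W)|\le\frac{3\Delta(P,Q)}\lambda,\qquad\text{and hence}\qquad|R^P_\lambda-R^Q_\lambda|\le\frac{3\Delta(P,Q)}\lambda.\tag{A1}$$

*Proof of Lemma 1.* (a) We have $L^P(W)=R_0+E\|W\phi_A-E[\phi_i\mid X_A]\|^2$. The functions $W\phi_A$ include all finite sums $\sum_lf_l(\cdot)h_l$ with $f_l\in\mathcal H_A$ and $h_l\in\mathcal H_i$. These are dense among square integrable $\mathcal H_i$-valued functions of $X_A$. So $\inf_{\lambda>0}R_\lambda=\inf_WL^P(W)=R_0$. Monotonicity in $\lambda$ is immediate.

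(b) The difference equals $E\|E[\phi_i\mid X_{Cj}]-E[\phi_i\mid X_C]\|^2$. The kernel is characteristic, so this vanishes exactly when the two conditional distributions of $X_i$ agree almost surely.

(c) Each squared norm in $\Delta(P,Q)$ is the integral of a bounded continuous function with respect to $(P-Q)\otimes(P-Q)$. It tends to zero as $Q\to P$ weakly. Now apply (A1). □

*Proof of Lemma 2.* The first direction is the argument of Dini's theorem. Let $\mathcal K\subseteq\mathcal I_\xi$ be compact, and fix $\varepsilon$. The sets
$$U_\mu=\{P:R^P_\mu(i|C)<R^P_\varepsilon(i|Cj)+\varepsilon\}$$
are open, and they increase as $\mu\downarrow0$. They cover $\mathcal I_\xi$, because there
$$R_\mu(i|C)\to R_0(i|C)=R_0(i|Cj)\le R_\varepsilon(i|Cj).$$
So one of them contains $\mathcal K$.

Conversely, (1) gives $R_0(i|C)\le R_\varepsilon(i|Cj)+\varepsilon$. Let $\varepsilon\downarrow0$ and use Lemma 1(a) and (b). □

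### A2: PROOF OF LEMMA 3

The mean of $N$ i.i.d. unit vectors in a Hilbert space has expected distance at most $N^{-1/2}$ from its expectation. Changing one vector changes this distance by at most $2/N$. By McDiarmid's inequality, the distance exceeds $N^{-1/2}+u$ with probability at most $e^{-Nu^2/2}$.

Apply this with $u=n^{-1/3}$ to $\Sigma$ and $\Gamma$, for all $m2^{m-1}$ pairs $(i,A)$, on the full sample, the $J$ folds and their $J$ complements. For large $n$, each of these samples has size at least $n/(2J)\ge n^{2/3}$. So with probability at least $1-p_n$, all their empirical distributions $\hat P$ satisfy $\Delta(P,\hat P)\le2n^{-1/3}$. We work on this event.

Fix $(i,A)$ and let $\lambda=\lambda_{n,|A|}$. Since $\lambda\ge n^{-1/8}$, the bound in (A1) is at most $\omega=6n^{-1/12}\lambda$. Take $n$ so large that every $\lambda_{n,s}\le1/16$ and $18n^{-1/12}\le1/16$. Then $3\omega+\lambda^2\le\lambda/8$. We claim that
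$$R_{\lambda^3}(i|A)-\lambda/8\ \le\ \hat L(i|A)\ \le\ R_\lambda(i|A)+\lambda/8.\tag{A2}$$

For the training loss, this follows from $|\hat L-R_\lambda|\le\omega$.

For cross-validation, let $\hat W$ be the fit on one training set. Since $\|\hat W\|^2\le1/\lambda$, its held-out loss is within $\omega$ of $L^P(\hat W)$. By the definition of $R_{\lambda^3}$,
$$L^P(\hat W)\ge R_{\lambda^3}-\lambda^3\|\hat W\|^2\ge R_{\lambda^3}-\lambda^2.$$
Applying both parts of (A1) to the training set gives $L^P(\hat W)\le R_\lambda+2\omega$. Averaging over the folds proves (A2).

Now use the notation of the lemma, so that $g_n(\xi)=\hat L(i|C)+\lambda'-\hat L(i|Cj)-\lambda$. In case (a), (A2) gives
$$g_n(\xi)\ge R_0(i|C)-R_\delta(i|Cj)-\tfrac98\lambda\ge\delta-\tfrac98\lambda>0.$$
In case (b), it gives
$$g_n(\xi)\le R_{\lambda'}(i|C)-R_{\lambda^3}(i|Cj)+\tfrac98\lambda'-\tfrac78\lambda\le\lambda^3-\tfrac5{16}\lambda<0.\qquad\square$$

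### A3: PROOFS OF LEMMA 4 AND LEMMA 5

*Proof of Lemma 4.* List the compact sets of all the covers as pairs $(\xi_r,\mathcal K_r)$, $r\ge1$, with $\mathcal K_r\subseteq\mathcal I_{\xi_r}$. Put $\ell_1=1$. Given $\ell_k$, use Lemma 2 to choose a positive rational $\ell_{k+1}\le\ell_k/2$ such that (1) holds with $\varepsilon=\ell_k^3$ and $\mu=\ell_{k+1}$ for each of the first $k$ pairs.

Let $k(n)=\max\{k:\ell_k\ge n^{-1/8}\}$, which tends to infinity. Define
$$\lambda_{n,s}=\ell_{k(n)-s}\quad\text{if }k(n)\ge m,$$
and $\lambda_{n,s}=1$ otherwise. This is a schedule.

Let $P\in\mathcal P$. If $P\in\mathcal I_\xi$, then $\xi=\xi_r$ and $P\in\mathcal K_r$ for some $r$. The hypothesis of Lemma 3(b) then holds as soon as $k(n)\ge r+m$. If $P\notin\mathcal I_\xi$, the hypothesis of Lemma 3(a) holds for large $n$. The Borel–Cantelli lemma completes the proof. □

*Proof of Lemma 5.* Write $\mathcal D$ as an increasing union of compact sets $\mathcal D_k$. We first arrange that $P\mapsto P^n\psi_n$ is lower semicontinuous on each $\mathcal D_k$. Under (ii), this follows from the portmanteau theorem and the continuity of $P\mapsto P^n$.

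Under (i), intersect $\mathcal D_k$ with the compact set $\{\mathrm{KL}(\cdot\|\nu)\le k\}$. This does not change the union. Given $u>0$, choose a continuous $h$ with values in $[0,1]$ such that $\int|\psi_n-h|\,d\nu^n\le e^{-u}$. We use the entropy inequality
$$\int f\,dP^n\le n\,\mathrm{KL}(P\|\nu)+\log\int e^f\,d\nu^n$$
with $f=u|\psi_n-h|$. Since $e^{ux}\le1+e^ux$ on $[0,1]$, it gives
$$\int|\psi_n-h|\,dP^n\le\frac{nk+\log2}{u}\qquad\text{for }P\in\mathcal D_k.$$
As $u$ is arbitrary, $P\mapsto P^n\psi_n$ is a uniform limit of continuous functions on $\mathcal D_k$, and so it is continuous there.

In both cases, the sets
$$\mathcal K_k=\{P\in\mathcal D_k:P^n\psi_n\le1-1/k\text{ for all }n\ge k\}$$
are compact. They lie in $\mathcal I_\xi$, since $Q^n\psi_n\to1$ on $\mathcal D\setminus\mathcal I_\xi$. Their union is the set in the lemma. □

### A4: PROOF OF LEMMA 6

In case (a), $R_\mu(i|C)\le R_0(i|Cj)+c\mu^\beta\le R_\varepsilon(i|Cj)+c\mu^\beta$. So any $a\ge1$ with $a\beta>1$ works.

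For (b) and (c) we compare $P$ with a rounded distribution. The RKHS of $e^{-|x-x'|}$ is the Sobolev space $H^1(\mathbb R)$, with squared norm $\frac12\int(f^2+f'^2)$. The space $\mathcal H_C$ is a tensor product of such spaces.

**Choice of grids.** Let $\gamma\le\min\{1/4,t_*^\alpha\}$ and $M=\gamma^{-1/\alpha}$. By S1, $\Pr(\|X\|>M)\le\gamma$. Suppose that meshes $\eta_v\in[\eta,1]$ are given for $v\in C$. Assign to each coordinate of $X_v$ a shifted copy of the grid $\eta_v\mathbb Z$.

Call $x$ *critical* if, for some $v\in C$, a coordinate of $x_v$ is at distance at most $\gamma\eta_v$ from its grid. We use the usual shifting argument [11]. Under uniformly random shifts, each fixed $x$ is critical with probability at most $2d\gamma$. By Fubini's theorem, we can fix shifts such that
$$\Pr(X\text{ is critical})\le2d\gamma.$$
Write $[\,\cdot\,]$ for rounding down to these grids.

**A comparison inequality.** Suppose that $X'\sim Q$ is coupled with $X$ so that
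$$\Pr\big(\|X'-X\|\le\gamma\ \text{ and }\ X'_C=[X_C]\big)\ge1-4d\gamma.\tag{A3}$$
We claim that for $\varepsilon,\mu\in(0,1]$, with a constant $c_d$ depending only on $d$,
$$R^P_\mu(i|C)-R^P_\varepsilon(i|Cj)\le R^Q_0(i|C)-R^Q_\varepsilon(i|Cj)+\frac{c_d\sqrt\gamma}{\varepsilon}+\mu\Big(\frac{8M}{\gamma\eta^2}\Big)^d.\tag{A4}$$

For a grid interval $I$ of length $\eta_v$, let $u_I$ be the trapezoidal function that vanishes outside $I$, has a linear ramp of width $\gamma\eta_v$ at each end, and equals $1$ in between. Its squared norm is at most $\eta_v/2+1/(\gamma\eta_v)\le2/(\gamma\eta)$. Different intervals of one grid give orthogonal functions, and at most $4M/\eta$ of these intervals meet $[-M,M]$.

Let $h(z)=E[\phi_i(X')\mid X'_C=z]$, in a version with $\|h\|\le1$. For a grid cell with lower corner $z$, let $u_z$ be the product of the trapezoids of its sides. Put
$$W=\sum_zh(z)\otimes u_z,$$
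where the sum is over the cells that meet $\{\|x_C\|\le M\}$. If $C$ is empty, there is one cell and $u_z=1$. By orthogonality, $\|W\|^2\le(8M/(\gamma\eta^2))^d$. Moreover, $\|W\phi_C(X)\|\le1$ always, and $W\phi_C(X)=h([X_C])$ unless $X$ is critical or $\|X\|>M$.

Hence, outside an event of probability at most $7d\gamma$, we have both $W\phi_C(X)=h(X'_C)$ and $\|\phi_i(X)-\phi_i(X')\|\le\sqrt{2d\gamma}$. The features have unit norm and the loss is at most $4$, so
$$L^P(W)\le R_0^Q(i|C)+2\sqrt{2d\gamma}+28d\gamma.$$

Next consider the pair $(i,Cj)$. When $\|x-x'\|\le\gamma$, the unit tensors that define $\Sigma$ and $\Gamma$ differ at $x$ and $x'$ by at most $2\sqrt{d\gamma}$. Thus $\Delta(P,Q)\le2\sqrt{d\gamma}+8d\gamma$. Combining (A1) with $R_\mu^P(i|C)\le L^P(W)+\mu\|W\|^2$ proves (A4).

**Stable models.** Number the variables in a causal order. Put
$$\gamma=\varepsilon^5,\qquad\eta_m=\gamma,\qquad\eta_{v-1}=(\gamma\eta_v)^{1/\alpha}\quad(v=m,\dots,1),\qquad\eta=\eta_0.$$
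The grids thus become coarser along the causal order. Using the same noise terms, define recursively
$$U_v=f_v(X'_{PA_v},E_v),\qquad X'_v=\begin{cases}[U_v],&v\in C,\\U_v,&v\notin C.\end{cases}$$
This is a functional causal model over the same DAG. So its distribution $Q$ lies in $\mathcal I_\xi$, and $R_0^Q(i|C)\le R^Q_\varepsilon(i|Cj)$.

We now verify (A3). Let $\Omega_v$ be the event that for all $w\le v$ we have $\|X'_w-X_w\|\le\eta_w$, and also $X'_w=[X_w]$ if $w\in C$. The event $\Omega_{v-1}$ and the two parent vectors of $v$ are functions of $E_1,\dots,E_{v-1}$, so they are independent of $E_v$. On $\Omega_{v-1}$, the parent vectors differ by at most $\eta_{v-1}$. Condition S2 with $t=\eta_{v-1}$ therefore gives
$$\Pr\big(\Omega_{v-1}\cap\{\|U_v-X_v\|>\gamma\eta_v\}\big)\le2\gamma\eta_v\le2\gamma.$$
Suppose that $\Omega_{v-1}$ holds, that $\|U_v-X_v\|\le\gamma\eta_v$, and that $X$ is not critical. If $v\in C$, then $[U_v]=[X_v]$. Whether or not $v\in C$, the event $\Omega_v$ holds. It follows that
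$$\Pr(\Omega_m^c)\le2m\gamma+2d\gamma\le4d\gamma,$$
which gives (A3).

In (A4), the term $c_d\sqrt\gamma/\varepsilon=c_d\varepsilon^{3/2}$ is at most $\varepsilon/2$ for small $\varepsilon$. The numbers $M$, $\gamma$ and $\eta$ are fixed powers of $\varepsilon$. So for a sufficiently large $a=a(\alpha,d)$, the last term with $\mu=\varepsilon^a$ is also at most $\varepsilon/2$ for small $\varepsilon$. How small $\varepsilon$ must be depends only on $\alpha$, $t_*$ and $d$. This proves (b).

**Polynomially testable sets.** Let $P\in\mathcal N$. Put $\delta=\varepsilon/2$ and $\gamma=\eta=\eta_v=\varepsilon^{2b+5}$. Obtain $X'$ from $X$ by rounding $X_C$, so that (A3) holds with probability one.

Rounding every observation changes the value of the test by at most $\delta^{-2b}\gamma$, which is less than $1/3$ for small $\varepsilon$. So the test rejects under $Q$ with probability less than $2/3$, and $Q$ does not have margin $\delta$. Therefore
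$$R_0^Q(i|C)-R^Q_\varepsilon(i|Cj)\le R_0^Q(i|C)-R^Q_\delta(i|Cj)<\varepsilon/2.$$
As above, for a sufficiently large $a$ and $\mu=\varepsilon^a$, each of the last two terms of (A4) is at most $\varepsilon/4$ for small $\varepsilon$, uniformly over $\mathcal N$. This proves (c). □

### A5: PROOFS OF PROPOSITION 1 AND PROPOSITION 2

We first record two deterministic facts. The argument is Chickering's [7]. That it needs only the signs of the local score changes was observed in [12, 17].

F1. *If $g_n(\xi)>0$ for every $\xi$ false at $P$, then allowed deletions preserve the property that $P$ is Markov to the current class.*

F2. *If, in addition, $P$ is faithful and $g_n(\xi)<0$ for every $\xi$ true at $P$, then GES and backward search return the true class.*

We use the equivalence of the ordered, local and global Markov properties of a DAG [15].

For F1, suppose that an allowed deletion changes the parents of $X_i$ from $Cj$ to $C$. Then $X_i\perp\!\!\!\perp X_j\mid X_C$. In a topological order of the larger DAG, $X_i$ is independent of its other predecessors given $X_{Cj}$. By contraction, it is independent of all its predecessors outside $C$ given $X_C$. So $P$ is Markov to the smaller DAG.

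For F2, let $\mathcal G$ belong to the class at which the forward phase stops. No insertion is allowed, so $X_i\perp\!\!\!\perp X_j\mid X_{PA_i}$ for every non-descendant $j$ of $i$ that is not a parent. Under faithfulness these pairwise relations combine into the joint one, because they do so for d-separation. Hence $P$ is Markov to $\mathcal G$. It is also Markov to a complete graph. By F1, either search therefore ends at a DAG $\mathcal G'$ to which $P$ is Markov.

Let $\mathcal G^*$ be in the true class. Every d-separation of $\mathcal G'$ holds in $\mathcal G^*$. Under this hypothesis, Theorem 4 of [7] gives a sequence of DAGs from $\mathcal G^*$ to $\mathcal G'$ in which each step adds an edge or reverses a covered edge. Covered reversals preserve the equivalence class, and $P$ is Markov to every DAG in the sequence.

If $\mathcal G'$ is not equivalent to $\mathcal G^*$, the sequence has a last addition, say of $X_j\to X_i$ to the parent set $C$. The Markov property of the DAG before this addition gives $X_i\perp\!\!\!\perp X_j\mid X_C$. Undoing the addition is then an allowed deletion from the class of $\mathcal G'$. This contradicts termination and proves F2.

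The same conclusions hold for implementations that evaluate a move between two classes through only one pair of DAGs. For any set function $u$, the sum $\sum_v[u(PA_v\cup\{v\})-u(PA_v)]$ is unchanged by covered reversals, so it is constant on each class. The two classes therefore determine $u(C\cup\{i,j\})-u(Ci)-u(Cj)+u(C)$ for all $u$. Hence they determine $C$ and $\{i,j\}$, and all representatives concern the same independence relation.

*Proof of Proposition 1.* (a)⇒(b). Fix $\xi$. Let $\psi_n$ be the probability, given the sample, that the output of the learner does not entail $\xi$. Soundness gives $Q^n\psi_n\to1$ on $\mathcal D\setminus\mathcal I_\xi$. If $P\in\mathcal P\cap\mathcal I_\xi$, its true class entails $\xi$, so $\limsup_nP^n\psi_n<1$. Lemma 5 gives the required cover.

(b)⇒(c) is Lemma 4, and (c)⇒(d) is F2. Neither step uses $\mathcal D$.

(d)⇒(a). By Lemma 3(a) and F1, backward search with any schedule is sound on the set of all distributions.

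For the last assertion, take $\mathcal D=\mathcal P$. A learner that is consistent on $\mathcal P$ is sound on $\mathcal P$, so (a) holds. □

*Proof of Proposition 2.* (a) The array is a schedule, and $\log\lambda_{n,s}/\log\lambda_{n,s+1}\to\infty$. So for every $a\ge1$ we have
$$\lambda_{n,s}\le\lambda_{n,s+1}^{3a}\le\lambda_{n,s+1}/2\qquad\text{for large }n.$$
Polynomial interlacing with $\varepsilon=\lambda_{n,|C|+1}^3$ then gives the hypothesis of Lemma 3(b) for each true statement. Lemma 3(a) applies to each false statement for large $n$. The Borel–Cantelli lemma and F2 give strong consistency. The claim about stable models follows from Lemma 6(b).

(b) Here $\lambda_{n,s}=\lambda_{n,s+1}^{3a}$. So there is $n_*$ beyond which Lemma 3 applies and the hypothesis of its part (b) holds for all true statements of all $P\in\mathcal P$. The second bound on $n$ gives $\lambda_{n,s}\le\lambda_{n,m-1}\le\delta/2$. Lemma 3 and F2 complete the proof. □

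### A6: PROOF OF PROPOSITION 3

**Part (a).** Write $(X,Y,Z)$ for $(X_1,X_2,X_3)$. Let $D_0,D_1,\dots$ be independent fair bits, and let $T$ be independent of them, with $\Pr(T=t)=w_t$. Put
$$X=D_T,\qquad Y=\sum_{t\ge1}4^{-t}D_t,\qquad Z=\sum_{t\ge0}2^{-13t}D_t.$$
We take $w_0=w_1=1/4$ and $w_{t_k}=2^{-k-1}$ for $k\ge1$, where $2\le t_1<t_2<\cdots$ will be chosen later. All other weights are zero.

The variable $Z$ determines all the bits, and $Y$ determines all except $D_0$. So $X\perp\!\!\!\perp Y\mid Z$. Since $\Pr(X=1\mid Z)=\sum_tw_tD_t$ and $w_0,w_1>0$, the variable $X$ depends on $Y$, on $Z$, and on $Z$ given $Y$. The variable $Y$ is a function of $Z$ and has no atoms, so it depends on $Z$, also given the binary variable $X$. Hence the distribution is faithful to $X\to Z\to Y$.

The model over this DAG is stable. The variables are bounded, and the parent of $Z$ is binary. If two bit sequences first differ at position $t$, then $|z-z'|\ge2^{-13t-1}$ and $|y-y'|\le2\cdot4^{-t}$. So $Y$ is a Hölder function of $Z$ with exponent $2/13$, and such a function extends to a Hölder function on $\mathbb R$.

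Let $\rho_t=E\|\phi(X)-E[\phi(X)\mid D_0,\dots,D_t]\|^2$. Then $\rho_t\le1$, and
$$\rho_{t-1}-\rho_t=\|\phi(1)-\phi(0)\|^2\,w_t^2/4\ge w_t^2/4.$$
For small $\lambda$, define the integer $t=t(\lambda)$ by $16^{-t-1}<\lambda\le16^{-t}$.

First we bound the risk of predicting from $Z$. Let $\tilde Z=\sum_{r<t}2^{-13r}D_r$, so that $|Z-\tilde Z|\le2^{1-13t}$. If $\|W\|^2\le\lambda^{-3}$, then
$$\|W\phi(Z)-W\phi(\tilde Z)\|\le\lambda^{-3/2}\sqrt{2|Z-\tilde Z|}\le2^{7-t/2}.$$
The predictor $W\phi(\tilde Z)$ has loss at least $\rho_{t-1}$. The triangle inequality in $L^2$ therefore gives
$$R_{\lambda^3}(X|Z)\ge\rho_{t-1}-2^{8-t/2}.$$

Next we bound the risk of predicting from $(Z,Y)$. Given $D_1,\dots,D_t$, the variable $Y$ lies in an interval of length $4^{-t}/3$. The left endpoints of these intervals are distinct multiples of $4^{-t}$. Take trapezoids that equal $1$ on these intervals and have ramps of width $4^{-t}/3$. They are orthogonal, with squared norms at most $4^{t+1}$. In the same way, two orthogonal trapezoids of squared norm at most $4$ read $D_0$ from $Z$.

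The $2^{t+1}$ products of these functions represent $E[\phi(X)\mid D_0,\dots,D_t]$ by an operator with $\|W\|^2\le2^{3t+5}$. So
$$R_\lambda(X|Z,Y)\le\rho_t+2^{5-t}.$$

By (A2), for large $n$ and with probability at least $1-p_n$,
$$g_n(\xi)\ge w_{t(\lambda_n)}^2/4-r_n,$$
where, with $t=t(\lambda_n)$,
$$r_n=2^{8-t/2}+2^{5-t}+\lambda_n/4+2\max_{i,A}|\pi_n(i,A)|.$$
The sequence $r_n$ tends to zero and does not depend on the weights. Choose $n_1<n_2<\cdots$ such that $r_{n_k}<4^{-k-2}$ and the numbers $t_k=t(\lambda_{n_k})$ are at least $2$ and strictly increasing. Then $g_{n_k}(\xi)>0$ with probability tending to one.

**Part (b).** We use the following case of Corollary 3.2 of Sutherland [19]. Consider the distributions supported in $(-1,1)^3$ with a Lebesgue density at most $1$. If tests $\psi_n$ satisfy $Q^n\psi_n\to1$ for every conditionally dependent $Q$ of this kind, then $\limsup_nP^n\psi_n=1$ for some conditionally independent $P$ of this kind. By Lemma 3(a), the tests $\psi_n=\mathbf 1\{g_n(\xi)>0\}$ satisfy the hypothesis.

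**Part (c).** We store information in a point mass, as in an example of [8]. Write $X_3=(\Theta,Z)$. The schedules with rational entries form a Borel subset of a countable product of copies of $\mathbb Q$. Fix a Borel isomorphism of this set onto a Borel subset of $[0,1]$, and call the image of a schedule its *code*.

Define $\psi_n$ as follows. If all sampled values of $\Theta$ equal the code of one schedule, reject exactly when $g_n(\xi)>0$ under that schedule. In all other cases, reject.

If $\Theta$ is not almost surely constant, its sampled values eventually differ. If it is constant and equal to a code, Lemma 3(a) applies. If it is any other constant, the test always rejects. So $Q^n\psi_n\to1$ on $\mathcal D\setminus\mathcal I_\xi$.

Given any schedule, take the distribution of $(X_1,X_2,Z)$ supplied by part (b). A single distribution is compactly covered, so Lemma 4 gives a rational schedule that is strongly locally consistent there. Let $\Theta$ be constant and equal to its code. A constant coordinate changes no kernel matrix. Hence $P^n\psi_n\to0$, while the score with the given schedule still fails. □
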